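# Precautionary Biomass Limits and Long-Run Fishing Mortality in Age-Structured Fisheries Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In a stationary fishery, keeping spawning biomass above the precautionary level $B_{pa}$ amounts to keeping fishing mortality below $F_{pa}$. This article asks whether the biomass limit still enforces the mortality limit when fishing varies freely over time. We use the cohort model of Da Rocha and Gutiérrez (2009), mostly in its deterministic form, with any number of ages. There are three main findings. First, if selectivity does not fall with age and an explicit index $\theta$ of the response of recruitment to biomass is at most one, then on every trajectory that respects $B_{pa}$ the cumulative excess of fishing mortality over $F_{pa}$ is bounded above. If $\theta<1$ and spawning is aperiodic, the trajectory either converges to the precautionary steady state or accumulates an unbounded shortfall. Second, neither of the first two hypotheses can be dropped, and the threshold $\theta=1$ cannot be raised. Third, with such selectivity, linear costs and constant recruitment above $B_{pa}$, holding biomass at $B_{pa}$ is globally optimal below an explicit discount factor, for initial stocks whose depletion increases with age. A weaker ceiling, valid for any selection pattern, is applied to the Northern Stock of hake.

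## 1 Introduction

Fisheries agencies express precaution in two ways, as a floor $B_{pa}$ on spawning biomass and as a ceiling $F_{pa}$ on fishing mortality. The second is derived from the first by a stationary calculation. In a biomass model the link survives out of equilibrium. If $S_{t+1}=S_te^{g(S_t)-F_t}$ with $g$ decreasing, then $F_{pa}=g(B_{pa})$, and any path with $S_t\ge B_{pa}$ satisfies $\sum_{t<T}(F_t-F_{pa})\le\log(S_0/B_{pa})$.

With age structure there are reasons to doubt this. Periodic fishing can outperform constant fishing (Clark, Edwards and Friedlaender (1973), Da Rocha, Gutiérrez and Antelo (2013), Belyakov and Veliov (2014)). Hart (2003) finds that rotation can raise biomass per recruit at a given time-averaged fishing mortality. A fleet might therefore hope to fish above $F_{pa}$ on average, and time its effort so that $B_{pa}$ is never breached.

Two lines of work come close to this question. Da Rocha and Gutiérrez (2009) maximize discounted profit subject to the biomass limit in every year. Their Proposition 5 identifies $F_{pa}$ as the stationary solution at low discount factors and, under a condition on recruitment, as the largest stationary optimal rate. It does not cover other trajectories, and their algorithm assumes convergence to a steady state. The viability literature does treat arbitrary trajectories. De Lara, Doyen, Guilbaud and Rochet (2007) show that meeting a spawning biomass limit today need not make it attainable tomorrow. De Lara, Gajardo and Ramírez (2009) use monotonicity to study which constraints can be sustained. Their comparisons rank effort paths year by year, which does not settle how to rank two paths that cross.

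The policy that holds biomass at the limit is a constant escapement rule. Such rules are optimal in classical biomass models (Reed (1979)) and in some models where stages can be harvested separately (Holden and Conrad (2015)). With a single effort acting on many ages, Tahvonen (2009b) shows that linearity does not guarantee their optimality. Tahvonen (2009a) obtains convergence to a steady state under conditions such as knife-edge selectivity and a low interest rate.

We have not found an earlier study of whether $B_{pa}$ caps average fishing mortality. We show that it does when selectivity is nondecreasing in age and recruitment responds weakly enough to surplus biomass (Proposition 1). We also show that these conditions are sharp in several senses (Proposition 3). Under nondecreasing selectivity and aperiodic spawning, a constant spawning biomass forces fishing mortality to converge to $F_{pa}$, whatever the shape of the stock-recruitment relationship (Proposition 2). Finally, we give conditions under which the escapement rule solves the nonconcave dynamic problem globally (Propositions 5 and 6).

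The main step is to show that an exponential of cumulative fishing mortality obeys a linear renewal inequality. The remaining tools are classical. Our Lyapunov function is a version of Fisher's (1930) reproductive value, and the convergence argument is the finite case of the renewal theorem (Erdős, Feller and Pollard (1949)). The dichotomy in Proposition 1 has the form of Gale's (1967) division into good and bad programs. Proposition 4 uses the record times of Riesz's (1932) rising sun lemma.

Section 2 sets out the model. Section 3 studies the two reference points out of the steady state, and Section 4 turns to optimal management. Section 5 treats the Northern Stock of hake and Section 6 concludes. Proofs are in the Appendix.

## 2 An Age-Structured Model

There are $A\ge2$ ages. In year $t$, fish of age $a$ suffer natural mortality $m\ge0$ and fishing mortality $p_aF_t$. Here $p_a\ge0$ is the selection pattern and $F_t\in[0,\infty)$ is the control.

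We measure abundance in recruit equivalents, so that $n_t^a$ is the number of fish of age $a$ multiplied by $e^{m(a-1)}$. Let $s_a\ge0$ be the product of maturity, weight and $e^{-m(a-1)}$. We call $(s_a)$ the *spawning schedule*. The dynamics are

$$
n_{t+1}^{a+1}=e^{-p_aF_t}n_t^a\quad(a<A),\qquad n_{t+1}^1=\Psi(S_t),\qquad S_t=\sum_{a=1}^As_an_t^a. \tag{1}
$$

This is the model of Da Rocha and Gutiérrez (2009) without shocks. Shocks return in Proposition 4.

Write $B=B_{pa}>0$. A trajectory is *admissible* if $S_t\ge B$ for all $t\ge0$. We assume that $\Psi$ is positive, bounded and locally Lipschitz on $[B,\infty)$. This covers the Shepherd relationship $\alpha S/(1+(S/K)^b)$ with $b\ge1$. Put

$$
R=\Psi(B),\qquad \bar R=\sup_{S\ge B}\Psi(S).
$$

Selection is *monotone* if $p_1\le\dots\le p_{A-1}$. The last value $p_A$ does not enter (1). We set $p_0=0$.

### 2.1 The Precautionary Steady State

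Let $P_a=p_1+\dots+p_{a-1}$. Stationary spawning biomass per recruit is

$$
\phi(F)=\sum_as_ae^{-FP_a}.
$$

We assume throughout that $s_aP_a>0$ for some age, so that $\phi$ is strictly decreasing. We also assume that

$$
R\,\phi(F_{pa})=B
$$

has a solution $F_{pa}>0$. The *precautionary steady state* is $n^a=Re^{-F_{pa}P_a}$.

Out of the steady state we follow cumulative fishing mortality and its excess over the reference level,

$$
H_t=\sum_{k<t}F_k,\qquad D_t=H_t-tF_{pa}.
$$

Put $F_k=H_k=0$ for $k<0$. By summation by parts, the fishing mortality suffered since year 0 by the cohort of age $a$ in year $t$ is

$$
\sum_{j=1}^{a-1}p_jF_{t-a+j}=\sum_{j=1}^{a-1}(p_j-p_{j-1})(H_t-H_{t-a+j}). \tag{2}
$$

Under monotone selection the weights on the right are nonnegative. For a given total $H_t$, effort applied earlier then does less harm to each living cohort.

### 2.2 The Escapement Rule

The *escapement rule* chooses $F_t\ge0$ so that $S_{t+1}=B$. A state is *ordered* if $n^1\ge\dots\ge n^A$, which means that older cohorts are more depleted.

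**Lemma 1.** *Let selection be monotone. Replace $\Psi$ by a constant $R'$ with $R'\phi(\infty)<B$, and start from an ordered state with $n_0^1\le R'$ and $S_0\ge B$.*

*i) Every fishing path keeps the state ordered, and the escapement rule determines a unique $F_t^*$ in every year.*

*ii) Its cumulative mortality satisfies $H_t^*\ge H_t$ for all $t$, for any admissible trajectory whose initial state is componentwise no larger and whose recruitments are at most $R'$.*

**Proof.** See Appendix. ∎

Let $\hat H_k$ be the cumulative mortality of this rule over $k$ years when $R'=\bar R$ and $n_0^a=\bar R$ for all $a$. It is the most that can be applied to an unfished stock with the best possible recruitment. If $\bar R\phi(\infty)\ge B$, which requires $\bar R>R$, we put $\hat H_k=\infty$.

## 3 Reference Points out of the Steady State

### 3.1 $F_{pa}$ as a Ceiling

Let selection be monotone and write $\bar p=p_{A-1}>0$. It is convenient to introduce independent random ages $G\in\{1,\dots,A\}$ and $J\in\{1,\dots,A-1\}$ with

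$$
\Pr(G=a)=\frac{Rs_ae^{-F_{pa}P_a}}{B},\qquad \Pr(J\le j)=\frac{p_j}{\bar p}.
$$

Thus $G$ is the age of a unit of spawning biomass in the steady state, and $J$ is an age of entry into the fishery. Let

$$
I=\min(J,G),\qquad L=G-I,
$$

so that $L$ counts the years for which a spawner has been exposed to the gear. Our assumptions give $\Pr(L>0)>0$.

Spawning is *aperiodic* if the positive values taken by $L$ have greatest common divisor one. This holds whenever $s_aP_a>0$ at two consecutive ages.

Define

$$
\eta=\sup_{S>B}\frac{\max\{\Psi(S)/R-1,\,0\}}{S/B-1},\qquad 
\theta=\eta\,E\Big[e^{\bar p(\hat H_I-IF_{pa})}\Big]. \tag{3}
$$

For a differentiable, concave, increasing $\Psi$, the number $\eta$ is the elasticity of recruitment at $B$. The second factor in $\theta$ measures how far fishing can overshoot $F_{pa}$ before a new cohort meets the gear. Computing $\theta$ requires at most $A-1$ steps of the escapement rule.

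**Proposition 1.** *Let selection be monotone, and consider any admissible trajectory from any initial state.*

*i) If $\theta\le1$, then $\sup_tD_t<\infty$. In particular,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}F_t\le F_{pa}. \tag{4}
$$

*ii) If $\theta<1$ and spawning is aperiodic, then either $D_t\to-\infty$ or $D_t$ has a finite limit. In the second case $F_t\to F_{pa}$ and the population converges to the precautionary steady state.*

**Proof.** See Appendix. ∎

No objective function appears here. The proposition therefore covers every optimal trajectory, whatever the prices, costs and discount factor. Part ii) implies that a nonconstant admissible cycle has average mortality strictly below $F_{pa}$, so closures are never fully recouped by later pulses.

If recruitment above $B$ never exceeds $R$, then $\theta=0$. This includes the hockey-stick relationship with its breakpoint at or below $B$.

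The condition also allows increasing recruitment. Take $p_a=1$ for all $a$, $s_1=0$ and $\Psi(S)=\alpha S/(1+S/K)$, and let $B_0$ be unfished biomass. Then $\eta=K/(K+B)$ and $e^{\hat H_1}=(K+B_0)/B$, so

$$
\theta=e^{-F_{pa}}\frac{K(K+B_0)}{B(K+B)}.
$$

With $B=0.4B_0$ this is below one whenever $K\le0.2B_0$, that is, whenever the steepness $\Psi(0.2B_0)/\Psi(B_0)$ is at least 0.6.

When biomass sits exactly at the limit, no condition on $\theta$ is needed.

**Proposition 2.** *Let selection be monotone.*

*i) If the escapement rule can be applied in years $0,\dots,A$, it can be applied forever. This is the case for all initial states with $S_0\ge B$ close enough to the precautionary steady state.*

*ii) If spawning is aperiodic, then on every trajectory with $S_t=B$ for all large $t$ we have $F_t\to F_{pa}$, and the population converges to that steady state.*

**Proof.** See Appendix. ∎

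To see the role of the hypotheses, let $A=3$ and $p_2>0$, and let only the oldest fish spawn. Constant biomass then means

$$
F_t-F_{pa}=-\frac{p_1}{p_2}(F_{t-1}-F_{pa}).
$$

Oscillations persist if $p_1=p_2$, where aperiodicity fails. They grow if $p_1>p_2$, where monotonicity fails.

### 3.2 When the Ceiling Fails

**Proposition 3.** *Fix $B$ and a selection pattern with $p_i>0$ for some $i<A$.*

*i) Suppose selection is not monotone and $\Psi\ge R$ on $[B,\infty)$. Then (4) fails for some spawning schedule and some admissible trajectory.*

*ii) Suppose $\eta>0$. Then for every $C$ there are a spawning schedule and an admissible two-year cycle whose average mortality exceeds $C\,F_{pa}$.*

*iii) Let $A=2$ and $p_1=1$. For every $\eta\in(0,1)$ and $\varepsilon>0$, there are a concave nondecreasing $\Psi$ with this value of $\eta$ and a spawning schedule such that $\theta<1+\varepsilon$ and (4) fails on an admissible two-year cycle.*

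**Proof.** See Appendix. ∎

In part i), a closure protects a cohort at a vulnerable age. The same cohort then supports the biomass limit through a pulse that catches it at a less vulnerable age. In parts ii) and iii), a year of surplus biomass produces a strong year class, which is out of reach of the gear while the pulse takes place.

**Corollary 1.** *Let $\Psi$ be nondecreasing, and fix $B$ and a selection pattern as in Proposition 3. Inequality (4) holds for all spawning schedules and all admissible trajectories if and only if selection is monotone and $\Psi$ is constant on $[B,\infty)$.*

**Proof.** Combine Proposition 1 i) with Proposition 3 i) and ii). ∎

### 3.3 Arbitrary Selection and Recruitment Shocks

A weaker ceiling holds without the hypotheses of Proposition 1. Let $\underline p_a=\min_{a\le j\le A-1}p_j$, and let $\underline P_a$ and $\underline\phi$ be computed from this monotone pattern.

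**Proposition 4.** *Let the selection pattern be arbitrary and let $F\ge0$.*

*i) If $\bar R\,\underline\phi(F)<B$, then $H_t-tF$ is bounded above on every admissible trajectory.*

*ii) Suppose instead that $n^1_{t+1}=\xi_{t+1}\Psi(S_t)$, with positive i.i.d. shocks $\xi_t$ and $0\le\Psi\le R^+$ everywhere. If a plan is fixed in advance and $H_t-tF$ is unbounded above, then for infinitely many years*

$$
\Pr(S_t<B)\ \ge\ \Pr\Big(R^+\sum_as_a\xi_ae^{-F\underline P_a}<B\Big).
$$

**Proof.** See Appendix. ∎

When selection is monotone and $\Psi\equiv R^+$, the right side is the stationary annual risk of the constant plan $F$. In that case a predetermined plan with a higher long-run average cannot have a lower worst-year risk.

## 4 Optimal Management

Let $v_a\ge0$ be the product of price, weight and $e^{-m(a-1)}$, and let $c\ge0$ be the unit cost of fishing mortality. By the Baranov catch equation, annual profit is

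$$
\Pi_t=\sum_av_an_t^a\,h(p_aF_t)-cF_t,\qquad h(x)=\frac{x}{x+m}\big(1-e^{-x-m}\big).
$$

The manager maximizes $\mathcal V=\sum_t\beta^t\Pi_t$ over admissible trajectories, with $0<\beta<1$. This problem is not concave in general, so first order conditions do not establish optimality.

Put $\kappa=(1-e^{-m})/m$, with $\kappa=1$ if $m=0$. Let $\mathcal K$ be the set of ordered states with $n^1\le R$ and $\sum_as_an^a\ge B$. Define

$$
\beta^*=\min_{n\in\mathcal K}\ \frac{\kappa\sum_{a<A}p_av_an^{a+1}-c}{\sum_{a\le A}p_av_an^a-c}. \tag{5}
$$

**Proposition 5.** *Let $p_1\le\dots\le p_A$, let $\Psi=R$ on $[B,\infty)$, and let the numerator in (5) be positive on $\mathcal K$. If $\beta<\beta^*$, the escapement rule is the unique optimal policy from every initial state in $\mathcal K$. If spawning is also aperiodic, the optimal trajectory converges to the precautionary steady state.*

**Proof.** See Appendix. ∎

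The positivity condition holds automatically when $c=0$ and all $v_a>0$. Since $\mathcal K$ is a polytope, (5) is a linear-fractional program.

There is a simple bound when $c=0$ and $p_av_a$ is proportional to $s_a$. Ordered states in $\mathcal K$ satisfy $\sum_{a<A}s_an^{a+1}\ge\sum_as_an^a-R\max_as_a$, and hence

$$
\beta^*\ge\kappa\Big(1-\frac{R\max_as_a}{B}\Big).
$$

For a long-lived stock with $m=0.05$, whose largest unfished age class has a spawning biomass of $B/20$, this gives $\beta^*>0.92$.

For general recruitment we obtain the same conclusion without an explicit threshold.

**Proposition 6.** *Let selection be monotone, $c=0$, all $v_a>0$ and $\bar R\phi(\infty)<B$. There is $\beta_0>0$ with the following property. For $\beta<\beta_0$, the escapement rule is the unique optimal policy from every $n_0\in[0,\bar R]^A$ with $S_0\ge B$ from which it can be applied in years $0,\dots,A$. If spawning is also aperiodic, the optimal trajectory converges to the precautionary steady state.*

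**Proof.** See Appendix. ∎

It is not enough that the unconstrained stationary solution violates the limit. Take $A=3$, $m=c=0$, $p_a=1$, $\Psi\equiv1$, $s=v=(0,0,1)$ and $B=4/9$, so that $e^{-F_{pa}}=2/3$. The stationary first order condition gives

$$
e^{-F}=\frac{\beta+\beta^2}{1+\beta+\beta^2}<\frac23 .
$$

The stationary analysis therefore selects $F_{pa}$ for every $\beta<1$, with annual yield $4/27$. From that steady state, the cycle $(0,0,2F_{pa})$ is admissible and yields $5/9$ every third year. It is strictly better when $15\beta^2>4(1+\beta+\beta^2)$, which holds for all $\beta\ge0.82$.

## 5 The Northern Stock of Hake

We use the calibration of Da Rocha and Gutiérrez (2009, Section 5). It has $B=140{,}000$ t and a Shepherd relationship with $\alpha=2.4879$, $K=168{,}270$ and $b=1.7602$. We take $m=0.2$, which reproduces the collapse rate of 0.37 that they report. Ages are labelled from 0, as in their Table 2, and ages 0 to 2 do not spawn.

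**Table 1: Spawning schedule and cumulative selection**

| Age | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $s_a$ (kg) | .0429 | .1618 | .3245 | .4337 | .4513 | .5411 | .4430 | .3627 |
| $P_a$ | 0.60 | 1.75 | 2.78 | 4.30 | 6.39 | 8.82 | 11.25 | 13.68 |
| $\underline P_a$ | 0.60 | 1.63 | 2.66 | 4.18 | 6.27 | 8.70 | 11.13 | 13.56 |

Recruitment at the limit is $R\approx202.1$ million and its maximum is $\bar R\approx211.3$ million. Solving $\phi(F)=B/R\approx0.6927$ gives $F_{pa}\approx0.233$.

Selectivity dips from 1.15 to 1.03 between ages 3 and 4, so Proposition 1 does not apply. Proposition 4 does, because $\underline\phi(0.249)\approx0.6621$ is below $B/\bar R\approx0.6626$.

No admissible trajectory of the calibrated deterministic model can therefore have a long-run average mortality above 0.249, about 7% more than $F_{pa}$. In particular, the status quo rate of 0.25 cannot be made precautionary by redistributing it over time. This last margin is small compared with the rounding of the published data.

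## 6 Conclusions

With monotone selection and $\theta\le1$, an annual biomass limit caps long-run average fishing mortality at $F_{pa}$. If selectivity falls with age, or recruitment rewards surplus biomass strongly enough, there are stocks in which a fleet can respect $B_{pa}$ every year while exceeding $F_{pa}$ on average. An agency that wants both limits respected in such stocks has to enforce both.

We have also given conditions under which the corner solution is the limit of a globally optimal trajectory, and an example in which it is not optimal. Two questions remain open here. One is the exact range of discount factors for which escapement is optimal. The other is the exact ceiling for a given stock with non-monotone selection, which for hake we place only between about 0.233 and 0.249.

## A Appendix

### Proof of Lemma 1

i) The product $e^{-p_aF}n^a$ is nonincreasing in $a<A$ and at most $R'$, so order is preserved.

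If $F_t=0$, then $n_{t+1}^a\ge n_t^a$ for every $a$, so $S_{t+1}\ge S_t\ge B$. Under monotone selection, $p_{a-1}=0$ if and only if $P_a=0$. Hence, as $F_t\to\infty$, the value of $S_{t+1}$ tends to a limit of at most $R'\phi(\infty)<B$. As a function of $F_t$, it is a constant plus a nonzero, nonnegative combination of decreasing exponentials. It therefore equals $B$ exactly once.

ii) Suppose $t$ is the first year in which $\Delta_t=H_t-H_t^*>0$. By (2), the mortality suffered by age $a$ exceeds that under the rule by

$$
\sum_{j=1}^{a-1}(p_j-p_{j-1})(\Delta_t-\Delta_{t-a+j})\ge p_{a-1}\Delta_t .
$$

Thus $n_t^a\le n_t^{*a}e^{-p_{a-1}\Delta_t}$. Since $S_t^*=B>R'\phi(\infty)$, some age with $p_{a-1}>0$ has $s_an_t^{*a}>0$. It follows that $S_t<B$, a contradiction. ∎

### Proof of Proposition 1

Put

$$
x_t=\frac{S_t}{B}-1\ge0,\qquad \rho_t=\frac{\Psi(S_t)}{R}\le1+\eta x_t,\qquad u_t=e^{\bar pD_t},\qquad z_t=x_tu_t .
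$$

*Step 1: a renewal inequality.* For $t\ge A$, equation (2) gives

$$
\sum_{j=1}^{a-1}p_j(F_{t-a+j}-F_{pa})=\sum_{j=1}^{a-1}(p_j-p_{j-1})(D_t-D_{t-a+j})=\bar p\,E[D_t-D_{t-L}\mid G=a].
$$

The last equality holds because, given $G=a$, we have $L=a-j$ when $J=j<a$, and $L=0$ otherwise. Substituting into (1),

$$
1+x_t=E\Big[\rho_{t-G}\exp\big(\bar p\,E[D_{t-L}-D_t\mid G]\big)\Big]. \tag{6}
$$

Apply Jensen's inequality to the inner expectation and multiply by $u_t$. Since $t-L=t-G+I$, we obtain

$$
u_t+z_t\le E[\rho_{t-G}u_{t-L}]\le E[u_{t-L}]+\eta\,E\Big[z_{t-G}\frac{u_{t-G+I}}{u_{t-G}}\Big].
$$

As $\theta$ is finite, $\bar R\phi(\infty)<B$. In any year $\tau\ge A$ all components of the state are at most $\bar R$. Lemma 1 ii), applied from year $\tau$, gives $H_{\tau+k}-H_\tau\le\hat H_k$. Therefore

$$
u_{\tau+k}/u_\tau\le M_k:=e^{\bar p(\hat H_k-kF_{pa})}.
$$

Let $\theta_a=\eta E[M_I\mathbf 1_{G=a}]$, so that $\sum_a\theta_a=\theta$. For $t\ge2A$ we have shown

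$$
u_t+z_t\le E[u_{t-L}]+\sum_a\theta_az_{t-a}. \tag{7}
$$

*Step 2: part i).* Define the nonnegative finite sums

$$
W_t=\sum_{l\ge0}\Pr(L>l)\,u_{t-l},\qquad V_t=W_t+\sum_{l\ge0}\Big(\sum_{a>l}\theta_a\Big)z_{t-l}.
$$

Telescoping and then using (7), for $t\ge2A$,

$$
V_t-V_{t-1}=u_t-E[u_{t-L}]+\theta z_t-\sum_a\theta_az_{t-a}\le-(1-\theta)z_t .
$$

If $\theta\le1$, then $V_t$ is eventually nonincreasing. Since $\Pr(L>0)u_t\le V_t$, the sequence $u_t$ is bounded, and $D_t$ is bounded above.

*Step 3: part ii).* If $\theta<1$, the same inequality gives $\sum_tz_t<\infty$. Thus $z_t\to0$, and $W_t$ converges because $V_t$ does.

Consider the polynomial $Q(\zeta)=\sum_l\Pr(L>l)\zeta^l$, which satisfies

$$
(1-\zeta)Q(\zeta)=1-E[\zeta^L].
$$

If $|\zeta|\le1$ and $E[\zeta^L]=1$, then $\zeta^l=1$ for every value $l$ of $L$. By aperiodicity $\zeta=1$. Also $Q(1)=E[L]>0$. So $Q$ has no zero in the closed unit disc, and $1/Q=\sum_kq_k\zeta^k$ with $\sum_k|q_k|<\infty$.

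Setting $u_t=0$ for $t<0$, we have $u_t=\sum_kq_kW_{t-k}$. By dominated convergence, $u_t$ tends to a limit $u_\infty\ge0$.

If $u_\infty=0$, then $D_t\to-\infty$. Otherwise $D_t$ converges, so $F_t\to F_{pa}$ and $x_t=z_t/u_t\to0$. Convergence of the state follows from (1) and the continuity of $\Psi$. ∎

### Proof of Proposition 2

i) If $S_1=\dots=S_{A+1}=B$, every cohort alive in year $t=A+1$ was recruited at size $R$. The mortality suffered by age $a$ is $\sum_{l=1}^{a-1}p_{a-l}F_{t-l}$, which is nondecreasing in $a$. The state is therefore ordered. Recruitment remains $R$ while the rule is followed, so Lemma 1 i) applies with $R'=R$.

At the steady state the rule gives $F_{pa}>0$, and next year's biomass is strictly decreasing in $F$. The rule is therefore defined and continuous at nearby states with $S\ge B$. The same holds for its first $A+1$ iterates on a smaller neighborhood.

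ii) From some year on, the trajectory is an admissible trajectory of the model with $\Psi\equiv R$. That model has the same $F_{pa}$ and has $\theta=0$, so Proposition 1 ii) applies. It remains to exclude $D_t\to-\infty$.

For large $t$, equation (6) holds with $x_t=0$ and $\rho_{t-G}=1$. Jensen's inequality, now applied to the outer expectation, gives

$$
1\ge\exp\big(\bar p\,E[D_{t-L}-D_t]\big).
$$

Hence $D_t\ge E[D_{t-L}\mid L>0]\ge\min_{1\le l\le A}D_{t-l}$, and $D_t$ is bounded below. ∎

### Proof of Proposition 3

Let $i$ be the first age with $p_i>0$. Entries of $(s_a)$ that are not specified below are zero.

i) Choose $j\le A-2$ with $p_j>p_{j+1}$, so that $j\ge i$. Choose $k>1$ with $kp_{j+1}\le p_j$. For $f>0$ set

$$
s_a=(B/R)e^{fP_a}\qquad\text{for } a=i+1 \text{ and } a=j+2 .
$$

The equation for $F_{pa}$ is $e^{-(F_{pa}-f)P_{i+1}}+e^{-(F_{pa}-f)P_{j+2}}=1$. Since $P_{j+2}\ge P_{i+1}=p_i$,

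$$
f<F_{pa}\le f+(\log2)/p_i .
$$

Consider the plan of period $A$ that applies $f$ for $A-2$ years, then $0$, then the pulse $(1+k)f$. Suppose first that recruitment is constant at $R$.

After any year other than the pulse, age $i+1$ alone contributes at least $B$ to spawning biomass. After the pulse, consider age $j+2$. It met the closure at age $j$, the pulse at age $j+1$, and $f$ at all earlier ages. Since $p_{j+1}(1+k)\le p_j+p_{j+1}$, its accumulated mortality is at most $fP_{j+2}$, so it alone contributes at least $B$.

The periodic trajectory is thus admissible. Start the model with recruitment $\Psi$ at the same state. By induction its abundances are at least as large, so it is admissible too. Its average mortality is $f+(k-1)f/A$, which exceeds $F_{pa}$ for large $f$.

ii) Choose $x,r>0$ with $\Psi((1+x)B)=(1+r)R$. Define $f$ by $e^{p_if}=1+(1+1/r)x$. For $0<k<1/r$ set

$$
s_1=\frac BR\,\frac{k}{1+k},\qquad s_{i+1}=\frac BR\,\frac{e^{p_if}}{1+k}.
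$$

Then $F_{pa}=f$ for every $k$. Prescribe that $S_t$ alternates between $B$ and $(1+x)B$, and let $\rho_t=\Psi(S_t)/R$. System (1) produces this sequence when

$$
e^{p_i(F_{t-1}-f)}=\frac{\rho_{t-i-1}}{(1+k)S_t/B-k\rho_{t-1}} .
$$

The denominator alternates between $1-kr$ and $1+(1+k)x$. Both are positive and at most $e^{p_if}$, and the numerator is at least one. The formula therefore defines finite nonnegative mortalities. Their average $\bar F$ satisfies

$$
e^{2p_i(\bar F-F_{pa})}=\frac{1+r}{(1-kr)\,(1+(1+k)x)} . \tag{8}
$$

As $k\uparrow1/r$, we have $\bar F\to\infty$ while $F_{pa}$ stays fixed.

iii) For $x>0$ take

$$
\Psi(S)=R\min\{S/B,\ 1+\eta(S/B-1),\ 1+\eta x\},
$$

and use the construction in ii) with $r=\eta x$. Expanding (8) shows that $\bar F>F_{pa}$ exactly when $\eta(1+kx)>1$.

Here $I=1$ and $\bar R=(1+r)R$. The equation for $\hat H_1$ is $(1+r)(k+e^{-(\hat H_1-f)})=1+k$, which gives

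$$
\theta=\frac{\eta(1+\eta x)}{1-\eta kx}.
$$

Choose $y\in\big((1-\eta)/\eta,\,1/\eta\big)$ so close to the left endpoint that $\eta/(1-\eta y)<1+\varepsilon$. Put $k=y/x$, so that $kr<1$ and $\eta(1+kx)>1$. For small $x$ we also have $\theta<1+\varepsilon$. ∎

### Proof of Proposition 4

Suppose that $H_t-tF$ is unbounded above. It then sets a new record in infinitely many years $t\ge A$. In such a year, $H_t-H_k\ge(t-k)F$ for all $0\le k\le t$. Applying (2) to the monotone pattern $\underline p$,

$$
\sum_{j<a}p_jF_{t-a+j}\ \ge\ \sum_{j<a}\underline p_jF_{t-a+j}\ \ge\ F\underline P_a\qquad\text{for every }a .
$$

In case i) this gives $S_t\le\bar R\,\underline\phi(F)<B$, contradicting admissibility.

In case ii) it gives $S_t\le R^+\sum_as_a\xi_{t-a+1}e^{-F\underline P_a}$. The record years are not random and the shocks are i.i.d., so the stated inequality follows. ∎

### Proof of Proposition 5

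*Step 1: preliminaries.* Let $U$ be the minimum of 1 and an exponential lifetime of rate $m$, with $U=1$ if $m=0$. Then $h(x)=E[1-e^{-xU}]$ and $E[U]=\kappa$. Hence

$$
h'(x)=E[Ue^{-xU}]\ge\kappa e^{-x},\qquad h(x)+h'(x)=1-E[(1-U)e^{-xU}]\le1 . \tag{9}
$$

By Lemma 1, admissible trajectories remain in $\mathcal K$ and satisfy $F_t\le\hat H_1$. They also satisfy $H_t\le H_t^*$, where the star denotes the escapement rule.

On $\mathcal K$ the denominator in (5) is at least the numerator, so it has a positive minimum $d$. Put $\gamma=(\beta^*-\beta)d>0$.

*Step 2: advancing effort is profitable.* Regard $\mathcal V$ as a function of $(H_t)$, with recruitment fixed at $R$. Raising $H_{t+1}$ alone raises $F_t$ and lowers $F_{t+1}$ by the same amount. By (9),

$$
\frac{\partial\Pi_t}{\partial H_{t+1}}=\sum_ap_av_an_t^ah'(p_aF_t)-c\ \ge\ \kappa\sum_{a<A}p_av_an_{t+1}^{a+1}-c .
$$

By (9) and $p_{a-1}\le p_a$,

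$$
\frac{\partial\Pi_{t+1}}{\partial H_{t+1}}=c-\sum_av_an_{t+1}^a\big[p_{a-1}h(p_aF_{t+1})+p_ah'(p_aF_{t+1})\big]\ \ge\ c-\sum_ap_av_an_{t+1}^a .
$$

Earlier profits are unaffected. In later years fishing mortality is unchanged and, by (2), no abundance falls. At every admissible trajectory we therefore have

$$
\partial\mathcal V/\partial H_{t+1}\ge\gamma\beta^t. \tag{10}
$$

*Step 3: an admissible deformation.* Given an admissible $H$ and $y\ge0$, define

$$
H_t^y=\max\{H_t,\ \min(H_t^*,y)\}.
$$

This sequence starts at 0 and is nondecreasing in $t$, so it is a fishing path.

The path $\min(H_t^*,y)$ is admissible, because it never fishes harder than the rule. In each year $t$, the sequence $H^y$ agrees with one of two admissible paths and is at least as large as that path in all earlier years. By (2), $S_t$ is nondecreasing in each $H_k$ with $k<t$. So $H^y$ is admissible.

As $y$ runs from 0 to $\infty$, the value $H_t^y$ moves from $H_t$ to $H_t^*$, with derivative $\mathbf 1\{H_t<y<H_t^*\}$ almost everywhere. Each $\Pi_k$ depends only on $H_{k-A+1},\dots,H_{k+1}$, with uniformly bounded derivatives. Moreover $H_t^*\le t\hat H_1$. We may therefore apply the chain rule to each $\Pi_k$ and sum by Fubini's theorem. Using (10),

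$$
\mathcal V(H^*)-\mathcal V(H)=\sum_{t\ge1}\int_{H_t}^{H_t^*}\frac{\partial\mathcal V}{\partial H_t}(H^y)\,dy\ \ge\ \gamma\sum_{t\ge1}\beta^{t-1}(H_t^*-H_t).
$$

This proves optimality and uniqueness. Convergence follows from Proposition 2. ∎

### Proof of Proposition 6

Let $\mathcal X$ be the set of states in $[0,\bar R]^A$ with $S\ge B$. Write $S^+(n,F)$ for next year's spawning biomass. If $n\in\mathcal X$ and $S^+(n,F)\ge B$, then

$$
\sum_{a<A,\ p_a>0}s_{a+1}n^ae^{-p_aF}\ \ge\ B-\bar R\phi(\infty)>0 .
$$

It follows that $F$ is uniformly bounded at such pairs. Together with (9), it also gives a constant $\gamma>0$ such that $\partial\Pi/\partial F\ge\gamma$ and $-\partial S^+/\partial F\ge\gamma$ at such pairs.

When nonempty, the set of $F\ge0$ with $S^+(n,F)\ge B$ is an interval $[0,g(n)]$, where $g$ is the escapement rule. If $g(n)\le g(n')$, then

$$
\gamma\,\big(g(n')-g(n)\big)\le S^+(n',g(n))-B=S^+(n',g(n))-S^+(n,g(n)).
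$$

The transition map and profit are Lipschitz for $n\in\mathcal X$ and bounded $F$. The last inequality shows that $g$ is Lipschitz on its domain.

By Proposition 2 i), the rule generates an admissible trajectory $n_t^*$. For any admissible trajectory from the same state, put $y_t=g(n_t)-F_t\ge0$ and $d_t=\|n_t-n_t^*\|$. For a constant $C$ that depends only on the model,

$$
d_0=0,\qquad d_{t+1}\le C(d_t+y_t),\qquad \Pi_t-\Pi_t^*\le Cd_t-\gamma y_t .
$$

These sequences are bounded. If $\beta C<1$, summing the first inequality gives $\sum_t\beta^td_t\le\frac{\beta C}{1-\beta C}\sum_t\beta^ty_t$. Consequently

$$
\mathcal V-\mathcal V^*\le-\Big(\gamma-\frac{\beta C^2}{1-\beta C}\Big)\sum_t\beta^ty_t .
$$

The bracket is positive for small $\beta$. Every admissible trajectory with some $y_t>0$ is then strictly worse than the rule. Convergence follows from Proposition 2 ii). ∎
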